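\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\cF}{\mathbb{F}}
\newcommand{\cM}{\mathbb{M}}
\newcommand{\cW}{\mathbb{W}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Visit}{\mathsf{Visit}}

\begin{document}

\title{Meet-irreducible sets of the largest extension of a closure system in polynomial space and incremental quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among the closure systems on a finite set that contain a given one as a sublattice, there is a largest. Ennaoui, Maafa and Nourine compute its meet-irreducible sets from those of the given system, in time cubic in the number $N$ of output sets and with all of them kept in memory. They asked whether $N$ is polynomially bounded, and whether polynomial space is enough.
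We give a deterministic algorithm for this problem that uses polynomial space and whose delay after $k$ outputs is at most $k+1$ times a polynomial in the input size. Its total time is therefore quadratic in $N$. Under the Strong Exponential Time Hypothesis this exponent is optimal, even for convex geometries and with unrestricted memory; in particular, the hypothesis excludes polynomial delay. We also show, unconditionally, that $N$ can be exponential.
\end{abstract}

\paragraph{keywords} Closure system, Largest extension, Meet-irreducible set, Polynomial space enumeration, Strong Exponential Time Hypothesis.

\section{Introduction}

Let $\cF$ be a closure system on a finite set $S$. One extends $\cF$ by declaring more subsets of $S$ closed, in such a way that meets and joins of the old closed sets stay the same. This notion comes from the study of join-semidistributive lattices and convex geometries \cite{AGT,AN,Nation}, where it was found that one extension $\cF_{max}$ contains all the others. Ganter and Reppe \cite{GR} identified $\cF_{max}$ as the closure system defined by the non-unit implications of $\cF$.

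Following a question of Yoshikawa, Hirai and Makino \cite{YHM}, Ennaoui, Maafa and Nourine \cite{EMN} studied how to compute a representation of $\cF_{max}$. Suppose that $|S|=n$, that $\cF$ is given by its $m$ meet-irreducible sets, and that $\cF_{max}$ has $N$ meet-irreducible sets. Theorem~3 of \cite{EMN} states that these $N$ sets can be computed in incremental polynomial time. The algorithm passes through at most $n$ intermediate extensions and intersects pairs of meet-irreducible sets of each. Its analysis gives total time $O(n^3N^3)$, and it stores whole families of up to $N$ sets. Two problems are left open in \cite{EMN}: whether $N$ is polynomial in $m$, and whether the enumeration can be carried out in polynomial space. We know of no later progress on either. No general method for listing meet-irreducible sets is likely to help: Babin \cite{Babin} recently proved that, from an arbitrary implicational base, they cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$.

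In this paper we settle both problems and lower the exponent of $N$. Our main result (Theorem~\ref{thm:main}) is an algorithm that, for every closure system given by its meet-irreducible sets, lists those of $\cF_{max}$ in space $O(n^3+nm)$, with delay $O((k+1)\,n^4m(n+m))$ after $k$ outputs. The total time is $N^2$ times a polynomial in the input size. We have not optimized this polynomial. The time bound improves on $O(n^3N^3)$ once $N$ exceeds $nm(n+m)$, and below this threshold both algorithms take polynomial time and space.

Second, we prove two lower bounds. The number $N$ can be at least $2^{m-1}-1$ with $n=2m-2$ (Theorem~\ref{thm:exp}), so storing the output may require exponential space. Moreover, under the Strong Exponential Time Hypothesis (SETH), there is no algorithm with total time $N^{2-\varepsilon}(n+m)^{O(1)}$ for any $\varepsilon>0$, even when $\cF$ is a convex geometry (Theorem~\ref{thm:seth}). Capelli and Strozecki \cite{CS} showed that, under the Exponential Time Hypothesis, the exponents of incremental time give a strict hierarchy. Under SETH, our results determine the exponent of the present problem.

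We use several known ideas. The traversal is the reverse search of Avis and Fukuda \cite{AF}. Irreducibility is expressed through an element reachable from all others in a directed hypergraph, as in the criterion of Allamigeon, Gaubert and Goubault \cite{AGG} for vertices of tropical polyhedra. We analyse this hypergraph by searching it and merging cycles, in the manner of Allamigeon \cite{Allamigeon}. The conditional lower bound splits the variables of a formula into two halves, following Williams \cite{Williams}. The new ingredient of the algorithm is a decomposition (Theorem~\ref{thm:dec}) which shows that two nested reverse searches always suffice.

\section{Preliminaries}

All sets are finite. We often write $x$ for $\{x\}$ and, in examples, $abc$ for $\{a,b,c\}$.

\paragraph{Closure system} A family $\cF\subseteq 2^S$ is a \emph{closure system} if $S\in\cF$ and the intersection of any two members is a member. The members are the \emph{closed} sets, and $\Phi(X)$ is the least closed set containing $X$. A closed set $M\neq S$ is \emph{meet-irreducible} if it is not the intersection of two strictly larger closed sets. The family of these sets is denoted by $\cM$, and the closed sets are exactly the intersections of subfamilies of $\cM$. We call $\cF$ a \emph{convex geometry} if $\emptyset\in\cF$ and every closed set other than $S$ can be enlarged by one element to a closed set; see \cite{EJ} for equivalent definitions.

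\paragraph{Enumeration} We use a random access machine with words of $O(\log(n+m))$ bits, where $n=|S|$ and $m=|\cM|\geq1$. The output is write-only and does not count as space. The \emph{delay after $k$ outputs} is the time from the $k$-th output (from the start, if $k=0$) to the next output or to termination. SETH \cite{IP} asserts that for every $\delta>0$ there is a $w$ such that $w$-SAT on $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$.

\paragraph{Largest extension} We use the same notion of extension as \cite{EMN}.

\begin{definition}
A closure system $\cF'$ on $S$, with closure operator $\Phi'$, is an \emph{extension} of $\cF$ if $\cF\subseteq\cF'$ and $\Phi'(F_1\cup F_2)=\Phi(F_1\cup F_2)$ for all $F_1,F_2\in\cF$.
\end{definition}

For $X\subseteq S$ put $X^\circ=\{x\mid \Phi(x)\subseteq X\}$. This is the union of the closed subsets of $X$. The next lemma is a form of the known description of the largest extension \cite{AN,Nation,GR}, and we include its short proof.

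\begin{lemma}\label{lem:max}
The family $\cF_{max}=\{X\subseteq S\mid X^\circ\in\cF\cup\{\emptyset\}\}$ is an extension of $\cF$ and contains every extension of $\cF$.
\end{lemma}
\begin{proof}
We have $(X\cap Y)^\circ=X^\circ\cap Y^\circ$, and $F^\circ=F$ for $F\in\cF$. So $\cF_{max}$ is a closure system containing $\cF$. Let $X\in\cF_{max}$ contain $F_1,F_2\in\cF$. Then $X^\circ$ contains $F_1\cup F_2$ and belongs to $\cF$ (if it is empty, it equals $F_1$). Hence $\Phi(F_1\cup F_2)\subseteq X$, and $\cF_{max}$ is an extension.

Now let $X$ belong to some extension. If $X$ contains $F_1,F_2\in\cF$, it contains $\Phi(F_1\cup F_2)$. So either $X$ contains no member of $\cF$, or it contains a largest one, which is $X^\circ$. In both cases $X\in\cF_{max}$.
\end{proof}

We write $\cM_{max}$ for the family of meet-irreducible sets of $\cF_{max}$, and $N=|\cM_{max}|$. If $\emptyset\notin\cF$, we add $\emptyset$ to $\cF$ and to $\cM$. This changes no set $\Phi(x)$, so by Lemma~\ref{lem:max} it does not change $\cF_{max}$. \emph{From now on $\emptyset\in\cF$.}

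\paragraph{Notation} It is convenient to pass to complements.
\begin{itemize}
\item A set is \emph{open} if its complement is in $\cF$. The complements of the members of $\cM$ are the \emph{generators}. The open sets are the unions of generators. The largest open subset $\Int(X)$ of $X$ is the union of the generators contained in $X$.
\item We write $x\leq y$ if $x\in\Phi(y)$, that is, if every generator containing $x$ contains $y$. This is a preorder. We put $\up C=\{y\mid x\leq y\text{ for some }x\in C\}$. Every open set $W$ satisfies $\up W=W$.
\item A set $C$ is \emph{admissible} if $\up C$ is open. Since $\up C=S\setminus(S\setminus C)^\circ$, the admissible sets are the complements of the members of $\cF_{max}$.
\item A set is \emph{minimal for $e$} if it is inclusion-minimal among the admissible sets containing $e$. It is \emph{irreducible} if it is minimal for some $e$.
\end{itemize}
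An admissible set is irreducible exactly when it is not the union of its proper admissible subsets. Therefore
\[
\cM_{max}=\{S\setminus C\mid C\text{ is irreducible}\}.
\]

\section{Structure of the irreducible sets}\label{sec:structure}

In this section and the next we assume that the sets $\Phi(x)$ are pairwise distinct, so that $\leq$ is a partial order. This assumption is removed in the proof of Theorem~\ref{thm:main}. We write $\min X$ for the set of minimal elements of $X$. If $W$ is open, then $W=\up\min W$, and so $\min W$ is admissible.

We first reduce the problem to irreducible sets of the form $\min W$.

\begin{lemma}\label{lem:antichain}
Let $C$ be irreducible and $W=\up C$. Then $\min W$ is irreducible, and $C=\min W\cup\{e\}$ for some $e\in W$.
\end{lemma}
\begin{proof}
Let $C$ be minimal for $e$, and let $A=\min W=\min C$. The subset $A\cup\{e\}$ of $C$ is admissible, because $\up(A\cup\{e\})=W$. Hence $C=A\cup\{e\}$. If $e\in A$ we are done. Otherwise take $b\in A$ with $b<e$. If $A'\subseteq A$ is admissible and contains $b$, then $A'\cup\{e\}$ is admissible, which forces $A'=A$. Thus $A$ is minimal for $b$.
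\end{proof}

\begin{example}
Take $\cF=\{\emptyset,a,b,ac,ad,abcd\}$, the running example of \cite{EMN}. The generators are $acd$, $bc$ and $bd$, and the order is given by $a<c$ and $a<d$. The nonempty open sets $acd$, $bc$, $bd$, $bcd$, $abcd$ have minimal elements $a$, $bc$, $bd$, $bcd$, $ab$, respectively. All of these except $bcd$ are irreducible. The remaining irreducible sets are $ac$ and $ad$. Hence $\cM_{max}=\{bcd,ad,ac,cd,bd,bc\}$.
\end{example}

For the rest of the section, fix a nonempty open set $W$. For $B\subseteq\min W$ define
\[
\Gamma_W(B)=\min W\setminus \Int\bigl(\up(\min W\setminus B)\bigr).
\]
Informally, deleting $B$ from $\min W$ forces us to delete $\Gamma_W(B)$ if the result is to be admissible. We omit the index when $W$ is clear. The map $\Gamma$ is monotone, and $B\subseteq\Gamma(B)$ because $\min W$ is an antichain. A set $A$ is admissible if and only if $A\subseteq\Int(\up A)$. Hence
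\begin{equation}\label{eq:fixed}
\min W\setminus B\text{ is admissible}\iff\Gamma(B)=B.
\end{equation}

\begin{definition}\label{def:root}
Let $D\subseteq\min W$ be nonempty. A set $B\subseteq D$ is \emph{stable in $D$} if $\Gamma(B)\cap D=B$. A \emph{root} of $D$ is an element that lies in every nonempty set stable in $D$, and $R(D)$ is the set of roots. The set $D$ is
\begin{itemize}
\item \emph{rooted} if $R(D)\neq\emptyset$;
\item \emph{strong} if $R(D)=D$;
\item \emph{sequential} if it has a \emph{rooted ordering}, that is, an ordering of its elements in which every nonempty prefix is rooted.
\end{itemize}
\end{definition}

Singletons are strong. By monotonicity of $\Gamma$, an intersection of sets stable in $D$ is stable in $D$; in particular so is $R(D)$. Monotonicity also gives
\begin{equation}\label{eq:trace}
\text{if $D\subseteq D'$ and $B$ is stable in $D'$, then $B\cap D$ is stable in $D$.}
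\end{equation}
For $d\in D$, let $[d]_D$ be the least set that contains $d$ and is stable in $D$. It is found with at most $n$ evaluations of $\Gamma$, by iterating $B\leftarrow\Gamma(B)\cap D$ from $\{d\}$. We have $R(D)=\bigcap_{d\in D}[d]_D$, and $R(D)=[r]_D$ for every root $r$.

\begin{lemma}\label{lem:rooted}
The set $\min W$ is irreducible if and only if it is rooted.
\end{lemma}
\begin{proof}
By \eqref{eq:fixed}, the proper admissible subsets of $\min W$ are the complements in $\min W$ of its nonempty stable subsets. So $\min W$ is minimal for $r$ exactly when $r$ is a root.
\end{proof}

The next two lemmas produce larger rooted sets from smaller ones.

\begin{lemma}\label{lem:glue}
Let $D,E\subseteq\min W$ be rooted. If $\Gamma(R(E))$ meets $D$, then $R(D)\subseteq R(D\cup E)$.
\end{lemma}
\begin{proof}
Let $B$ be nonempty and stable in $D\cup E$. If $B$ meets $E$, then $R(E)\subseteq B$ by \eqref{eq:trace}, and so $\Gamma(R(E))\cap D\subseteq B$. Thus $B$ meets $D$ in every case. By \eqref{eq:trace} again, $R(D)\subseteq B$.
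\end{proof}

\begin{lemma}\label{lem:grow}
Let $y\in Y\subseteq\min W$. There is a set $E\subseteq Y$, with a rooted ordering that starts at $y$, such that $R(E)$ is stable in $Y$. The set and the ordering can be found with $O(n|E|)$ evaluations of $\Gamma$. If $Y$ is strong, then $E=Y$.
\end{lemma}
\begin{proof}
Start with $E=\{y\}$. While $R(E)$ is not stable in $Y$, choose $c\in(\Gamma(R(E))\cap Y)\setminus R(E)$. Since $R(E)$ is stable in $E$, we have $c\notin E$. By Lemma~\ref{lem:glue} with $D=\{c\}$, the element $c$ is a root of $E\cup\{c\}$. Append $c$ to the ordering, and compute the new set of roots as $[c]_{E\cup\{c\}}$. When the loop ends, $R(E)$ is nonempty and stable in $Y$. If $Y$ is strong, this forces $R(E)=Y$.
\end{proof}

A rooted set need not be sequential (see Example~\ref{ex:two}). However, it can be assembled from sequential pieces.

\begin{proposition}\label{prop:pieces}
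With $O(n^2)$ evaluations of $\Gamma$ one can decide whether $\min W$ is rooted and, if so, partition it into sequential sets $E_1,\dots,E_t$ such that $E_1\cup\dots\cup E_j$ is rooted for every $j$.
\end{proposition}
\begin{proof}
Compute $R(\min W)$ as the intersection of the sets $[d]_{\min W}$. Suppose that it contains an element $r$, and put $E_1=\{r\}$. Assume that the union $D$ of the pieces built so far has root $r$, and that $Y=\min W\setminus D$ is nonempty. Let $E\subseteq Y$ be given by Lemma~\ref{lem:grow}. The nonempty set $R(E)$ omits $r$, so it is not stable in $\min W$. As it is stable in $Y$, the set $\Gamma(R(E))$ meets $D$. By Lemma~\ref{lem:glue}, $r$ is a root of $D\cup E$, and we take $E$ as the next piece. The pieces are disjoint, which gives the bound on the number of evaluations.
\end{proof}

We also need to recognize when $\min W$ is itself sequential.

\begin{proposition}\label{prop:seq}
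With $O(n^2)$ evaluations of $\Gamma$ and $O(n^3)$ further steps one can decide whether $\min W$ is sequential and, if so, find a rooted ordering of it.
\end{proposition}
\begin{proof}
To a partition of $\min W$ into strong sets we associate a digraph on its parts, with an arc $K\to K'$ when $K\neq K'$ and $\Gamma(K)$ meets $K'$. Let $H_0$ be the digraph of the partition into singletons. Starting from $H_0$, merge the parts of a directed cycle as long as the current digraph has one. The merged set is strong. Indeed, a nonempty stable subset of it meets some part of the cycle, so it contains this part by \eqref{eq:trace}, so it meets the next part, and so on around the cycle.

Let $H$ be the final digraph. It is acyclic, so each strongly connected component of $H_0$ lies inside one part. Call such a component \emph{terminal} if no arc of $H_0$ leaves it, and \emph{mark} the parts of $H$ that contain a terminal component. We claim that $\min W$ is sequential if and only if some directed path of $H$, possibly of length zero, visits all marked parts.

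\smallskip
First, let $K_1,\dots,K_s$ be such a path. Choose $y_1\in K_1$, and $y_j\in K_j\cap\Gamma(K_{j-1})$ for $j>1$. By Lemma~\ref{lem:grow}, $K_j$ has a rooted ordering that starts at $y_j$. Concatenate these orderings, and put $U_j=K_1\cup\dots\cup K_j$. We show by induction that the ordering of $U_j$ is rooted and that $K_j\subseteq R(U_j)$. This holds for $j=1$. If it holds for some $j<s$, then $y_{j+1}\in\Gamma(R(U_j))$. For every nonempty prefix $D$ of the ordering of $K_{j+1}$, Lemma~\ref{lem:glue} now gives $R(D)\subseteq R(U_j\cup D)$. This proves both assertions for $j+1$.

In $H_0$, every element has a path to a terminal component, and hence to $U_s$. Append the elements of $\min W\setminus U_s$ by nondecreasing distance to $U_s$. When $c$ is appended, $\Gamma(c)$ meets the current prefix. By Lemma~\ref{lem:glue} with $E=\{c\}$, the new prefix is rooted. So we obtain a rooted ordering of $\min W$.

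\smallskip
For the converse, observe that if $r$ is a root of a set $D$, then every part that meets $D$ has a path in $H$ to the part of $r$. Indeed, let $K$ meet $D$ and omit $r$. Then $K\cap D$ is not stable in $D$, so $\Gamma(K)$ meets $D\setminus K$, and there is an arc from $K$ to another part that meets $D$. As $H$ is acyclic, repeating this step ends at the part of $r$.

Now let $c_1,\dots,c_t$ be a rooted ordering of $\min W$, and let $r_j$ be a root of $D_j=\{c_1,\dots,c_j\}$. By the observation, the part of $r_{j-1}$ has a path to the part of $r_j$. Since $H$ is acyclic, these paths combine into one path that visits the parts of all $r_j$. Let $T$ be a terminal component and $c_j$ its first element in the ordering. We have $\Gamma(c_j)\subseteq T$, so $\{c_j\}$ is stable in $D_j$, and therefore $r_j=c_j$. Hence the path visits all marked parts. This proves the claim.

\smallskip
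Building $H_0$ takes at most $n$ evaluations. There are fewer than $n$ merges, each costing one evaluation and $O(n^2)$ steps. To test the condition, sort the marked parts topologically and look for a path from each to the next. The orderings of the sets $K_j$ take $O(n^2)$ evaluations in total.
\end{proof}

\section{Decomposition into two levels}\label{sec:dec}

We consider three families of nonempty open sets:
\begin{itemize}
\item $\cW_0$, the family of generators;
\item $\cW_1$, the family of those $W$ for which $\min W$ is sequential with respect to $\Gamma_W$;
\item $\cW_2$, the family of those $W$ for which $\min W$ is rooted with respect to $\Gamma_W$.
\end{itemize}
Clearly $\cW_1\subseteq\cW_2$. The family $\cW_0$ is the input, and by Lemmas~\ref{lem:antichain} and~\ref{lem:rooted} the family $\cW_2$ determines the output. We show that each of $\cW_1$ and $\cW_2$ can be explored by adding one member of the preceding family at a time.

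Subsets of $\min W$ are usually not admissible, so we need a way to turn them into open sets. A \emph{hull} of a set $D$ is an inclusion-minimal open set containing $D$. If $W$ is open and contains $D$, a hull of $D$ inside $W$ is found with at most $n$ evaluations of $\Int$. Start with $V=W$ and, for each $x\in W$ in turn, replace $V$ by $\Int(V\setminus\{x\})$ if this set contains $D$.

\begin{lemma}\label{lem:hull}
Let $W$ be open, let $D\subseteq\min W$ be nonempty, and let $V\subseteq W$ be a hull of $D$. If $D$ is rooted with respect to $\Gamma_W$, then $V\in\cW_2$. If $D$ is sequential with respect to $\Gamma_W$, then $V\in\cW_1$.
\end{lemma}
\begin{proof}
We have $D\subseteq\min V$. Let $B\subseteq D$ and $v\in\min V\setminus B$, and take $w\in\min W$ with $w\leq v$. If $w$ were in $B$, it would be in $V$, and minimality of $v$ would give $v=w\in B$. So $w\notin B$. This shows that
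\[
\up(\min V\setminus B)\subseteq\up(\min W\setminus B),
\qquad\text{and hence}\qquad
\Gamma_W(B)\cap D\subseteq\Gamma_V(B).
\]
Consequently, for $D'\subseteq D$, a set that is stable in $D'$ with respect to $\Gamma_V$ is stable in $D'$ with respect to $\Gamma_W$. So every subset of $D$ that is rooted for $\Gamma_W$ is rooted for $\Gamma_V$.

Next, let $c\in\min V\setminus D$. The open set $\Int(\up(\min V\setminus\{c\}))$ lies in $V$ and omits $c$. Since $V$ is a hull of $D$, this open set does not contain $D$. In other words, $\Gamma_V(c)$ meets $D$. By Lemma~\ref{lem:glue}, applied in $V$ with $E=\{c\}$, we can add the elements of $\min V\setminus D$ to $D$ one by one, and every set obtained is rooted for $\Gamma_V$. Both statements follow.
\end{proof}

The order $\leq$ can be tabulated in time $O(n^2m)$. After that, one evaluation of $\min$, $\up$, $\Int$ or $\Gamma$ takes time $O(n(n+m))$. We put
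\[
q=n^3(n+m).
\]

\begin{theorem}\label{thm:dec}
Let $i\in\{1,2\}$. Every $W\in\cW_i$ can be written as
\[
W=V\cup P,\qquad\text{with}\quad V\in\cW_i\cup\{\emptyset\},\quad V\neq W,\quad P\in\cW_{i-1}.
\]
Given an open set $W$, one can decide whether $W\in\cW_i$ and, if so, compute such a pair $(V,P)$, deterministically in time $O(q)$ and working space $O(n^2)$.
\end{theorem}
\begin{proof}
Membership is decided by Proposition~\ref{prop:seq} for $i=1$ and by Proposition~\ref{prop:pieces} for $i=2$. Let $W\in\cW_i$. We partition $\min W$ into sets $E_1,\dots,E_t$. For $i=1$ these are the singletons, taken in a rooted ordering. For $i=2$ they are the sequential sets of Proposition~\ref{prop:pieces}. Put $D_0=\emptyset$ and $D_j=E_1\cup\dots\cup E_j$. For $j\geq1$, the set $D_j$ is sequential if $i=1$ and rooted if $i=2$.

The set $W$ is a hull of $D_t=\min W$ but not of $D_0$. Let $j$ be the least index such that $W$ is a hull of $D_j$. Inside $W$, take a hull $V$ of $D_{j-1}$ and a hull $P$ of $E_j$. By the choice of $j$ we have $V\neq W$. The open set $V\cup P$ lies between $D_j$ and $W$, so it equals $W$.

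If $j=1$ then $V=\emptyset$, and otherwise $V\in\cW_i$ by Lemma~\ref{lem:hull}. If $i=2$, the same lemma gives $P\in\cW_1$. If $i=1$, then $P$ is a hull of a single element. Some generator inside $P$ contains this element, so $P$ is that generator.

Finding $j$, $V$ and $P$ takes $O(n)$ hull computations. Altogether we make $O(n^2)$ evaluations and $O(n^3)$ further steps, and we store $O(n)$ subsets of $S$ at a time. All choices are made according to a fixed numbering of $S$.
\end{proof}

We denote the pair computed in Theorem~\ref{thm:dec} by $\delta_i(W)$.

\section{Enumeration in polynomial space}

We define procedures $\List_0$, $\List_1$ and $\List_2$, where $\List_i$ reports the members of $\cW_i$. The procedure $\List_0$ scans the generators. For $i\in\{1,2\}$, the procedure $\List_i$ is the call $\Visit_i(\emptyset)$ of Algorithm~\ref{alg:visit}. Each call of $\Visit_i$ runs its own copy of $\List_{i-1}$, which is suspended while the body of the loop is executed. Thus neither $\cW_1$ nor $\cW_2$ is ever stored.

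\begin{algorithm}[ht]
\caption{$\Visit_i(V)$, for $i\in\{1,2\}$}\label{alg:visit}
\ForEach{set $P$ reported by a new copy of $\List_{i-1}$}{
  $W\leftarrow V\cup P$\;
  \If{$W\in\cW_i$ and $\delta_i(W)=(V,P)$}{
    report $W$\;
    $\Visit_i(W)$\;
  }
}
\end{algorithm}

\begin{proposition}\label{prop:list}
Suppose that $\leq$ is a partial order, and let $p=|\cW_1|$. For $i\in\{1,2\}$, the procedure $\List_i$ reports each member of $\cW_i$ exactly once, and nothing else. Moreover:
\begin{enumerate}
\item $\List_1$ has delay $O(nmq)$, total time $O(pmq)$ and working space $O(n^2)$;
\item $\List_2$ has delay $O(npmq)$ and working space $O(n^3)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Call the first component of $\delta_i(W)$ the parent of $W$. By Theorem~\ref{thm:dec}, the parent is a proper subset of $W$ and lies in $\cW_i\cup\{\emptyset\}$. So this family is a tree with root $\emptyset$ and depth at most $n$. Assume that $\List_{i-1}$ is correct. The call $\Visit_i(V)$ accepts only children of $V$. It accepts each child $W$ exactly once, namely when $P$ is the second component of $\delta_i(W)$. Hence $\List_i$ traverses the tree in preorder.

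Apart from its recursive calls, a call of $\Visit_1$ takes time $O(mq)$. There are $p+1$ calls, and $p\geq1$ by Lemma~\ref{lem:hull} applied to one element of $\min S$. So $\List_1$ takes total time $O(pmq)$. It follows that a call of $\Visit_2$, apart from its recursive calls, takes time $O(pmq)$.

A new call of $\Visit_i$ is started only just after a report. So all work done up to the next report, or up to termination, belongs to the at most $n+1$ calls on one branch of the tree. This gives both delays. Finally, $\List_1$ stores $O(n)$ words for each call on the current branch, and $\List_2$ stores one suspended copy of $\List_1$ for each such call.
\end{proof}

The delay of $\List_2$ involves $p$. To bound it in terms of the number of sets already written, we write half of $\cW_1$ before starting $\List_2$.

\begin{theorem}\label{thm:main}
Let $\cF$ be any closure system on $n$ elements, given by its $m\geq1$ meet-irreducible sets. A deterministic algorithm lists the $N$ meet-irreducible sets of $\cF_{max}$, without repetition, in space $O(n^3+nm)$ and with delay
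\[
O\bigl((k+1)\,n^4m(n+m)\bigr)
\]
after $k$ outputs. In particular, its total time is $O(N^2n^4m(n+m))$.
\end{theorem}
\begin{proof}
As explained after Lemma~\ref{lem:max}, we may assume $\emptyset\in\cF$, at the price of increasing $m$ by one. Suppose first that $\leq$ is a partial order.

To \emph{process} $W\in\cW_2$ means to output the complement of $\min W$, and then the complement of each irreducible set of the form $\min W\cup\{e\}$ with $e\in W\setminus\min W$. Each irreducible set $C$ arising here satisfies $\up C=W$. By Lemmas~\ref{lem:antichain} and~\ref{lem:rooted}, processing every member of $\cW_2$ once lists $\cM_{max}$ without repetition.

Processing $W$ takes time $O(nq)$. Indeed, since $\min W$ is admissible, the set $C=\min W\cup\{e\}$ is irreducible exactly when it is minimal for $e$. This holds when, for each $a\in\min W$, the largest admissible subset of $C\setminus\{a\}$ omits $e$, and only then. The largest admissible subset of a set $Y$ is obtained in $O(n)$ rounds of $Y\leftarrow Y\cap\Int(\up Y)$, because a round keeps every admissible subset and a fixed point is admissible.

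The algorithm has two phases. The \emph{rank} of a member of $\cW_1$ is its position in the sequence reported by $\List_1$; it has $O(n)$ bits.
\begin{enumerate}
\item Run $\List_1$ and process the sets of odd rank.
\item Run $\List_2$. When it reports a set outside $\cW_1$, process that set. When it reports a member of $\cW_1$ for the $j$-th time, discard the reported set; if $j$ is even, find the set of rank $j$ by a new run of $\List_1$ and process it.
\end{enumerate}
Since $\cW_1\subseteq\cW_2$, the counter $j$ runs from $1$ to $p$. So every member of $\cW_2$ is processed exactly once.

By Proposition~\ref{prop:list}, the delay in the first phase is $O(nmq)$. Throughout the second phase we have $k\geq p/2$. Handling one report there takes time $O(pmq+nq)$, and of any two consecutive reports at least one causes an output. So the delay in the second phase is $O(npmq)=O(k\,nmq)$. The space bound follows from Proposition~\ref{prop:list} and the size $O(nm)$ of the input.

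It remains to treat an arbitrary preorder. Call $x$ and $y$ equivalent if $\Phi(x)=\Phi(y)$, and let $S_0$ consist of one representative of each class. Closed sets are unions of classes. Hence $F\mapsto F\cap S_0$ is an isomorphism from $\cF$ onto a closure system $\cF_0$ on $S_0$. Its meet-irreducible sets are the sets $M\cap S_0$ with $M\in\cM$, and its preorder is a partial order. For $C\subseteq S$, let $C_0$ be the set of representatives of the classes that $C$ meets. Then $C$ is admissible for $\cF$ if and only if $C_0$ is admissible for $\cF_0$.

A set that is minimal for $e$ contains no two equivalent elements, since one of them differs from $e$ and could be removed. If $C$ contains no two equivalent elements, its admissible subsets correspond bijectively to those of $C_0$. So the irreducible sets for $\cF$ are obtained from those for $\cF_0$ by replacing each element with a member of its class, in all possible ways. We run the algorithm on $\cF_0$ and list these replacements with delay $O(n)$. Each solution for $\cF_0$ gives at least one output, so the bounds are preserved.
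\end{proof}

\section{Lower bounds for the largest extension}

We first give a negative answer to Question~1 of \cite{EMN}.

\begin{theorem}\label{thm:exp}
For every $m\geq3$ there is a closure system on $2m-2$ elements with $m$ meet-irreducible sets whose largest extension has at least $2^{m-1}-1$ meet-irreducible sets.
\end{theorem}
\begin{proof}
Let $h=m-1$ and $S=\{a_1,b_1,\dots,a_h,b_h\}$. Take as open sets the unions of
\[
G_0=\{a_1,\dots,a_h\}\qquad\text{and}\qquad G_i=\{a_i,b_i\}\quad(1\leq i\leq h).
\]
These $m$ sets are pairwise incomparable, so they are the generators. The only strict relations of the order are $b_i<a_i$.

Let $C$ contain exactly one element of each pair $\{a_i,b_i\}$, and suppose that $a_j\in C$ for some $j$. Then $\up C=G_0\cup\bigcup_{b_i\in C}G_i$ is open. Let $C'\subseteq C$ be admissible with $a_j\in C'$. The open set $\up C'$ contains $a_j$ and omits $b_j$, so it contains $G_0$. Thus $C'$ meets every pair, and $C'=C$. Hence each of the $2^h-1$ such sets $C$ is irreducible.
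\end{proof}

When the sets $\Phi(x)$ are pairwise distinct, as they are here, this is tight up to a factor $O(n)$. There are at most $2^m$ nonempty open sets, so Lemma~\ref{lem:antichain} gives $N\leq n2^m$.

\medskip
We now turn to the running time. Let $\psi$ be a CNF formula with $c$ clauses, viewed as sets of literals, on variables $x_1,\dots,x_{2h}$ with $h\geq2$. We assume that no clause is empty and that no clause contains another. For a clause $K$, let $\overline K$ be the set of negations of its literals. Put $I_1=\{1,\dots,h\}$ and $I_2=\{h+1,\dots,2h\}$, and let $\sigma$ be a permutation that acts as a single cycle on each of $I_1$ and $I_2$. The ground set is
\[
S=\{a_i,b_i,x_i,\overline{x}_i\mid 1\leq i\leq 2h\}\cup\{e,z\}.
\]
Call an element \emph{free} if it is neither $e$ nor one of the $b_i$. Let $\cF_\psi$ be the closure system whose open sets are the unions of the following sets:
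\begin{itemize}
\item the singletons of the free elements;
\item $\{b_i,a_i,z\}$, $\{b_i,a_i,a_{\sigma(i)},x_i\}$ and $\{b_i,a_i,a_{\sigma(i)},\overline{x}_i\}$, for each $i$;
\item $\{e,z\}$, the sets $\{e,a_i,a_j\}$ with $i\in I_1$ and $j\in I_2$, and $\{e\}\cup\overline K$ for each clause $K$.
\end{itemize}
Each listed set has at most one non-free element, and the sets that share a non-free element are pairwise incomparable. So none is a union of others, and the listed sets are exactly the generators. An open set remains open when a non-free element is removed, and every set of free elements is open. Hence $\cF_\psi$ is a convex geometry. The only strict relations of the order are $b_i<a_i$, so $|\Phi(x)|\leq2$ for all $x\in S$.

Call an irreducible set a \emph{witness} if it contains all of $b_1,\dots,b_{2h}$.

\begin{proposition}\label{prop:gadget}
There is a witness if and only if $\psi$ is satisfiable. The number of irreducible sets that are not witnesses is at most $N_0=6h2^h+h^2+6h+2+c$.
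\end{proposition}
\begin{proof}
We have $\up C=C\cup\{a_i\mid b_i\in C\}$. Put $T_s=\{a_i,b_i\mid i\in I_s\}$ for $s=1,2$. From the list of generators, $C$ is admissible if and only if both of the following conditions hold.
\begin{itemize}
\item[(A1)] For each $b_i\in C$, either $z\in C$, or $C$ meets both $\{x_i,\overline{x}_i\}$ and $\{a_{\sigma(i)},b_{\sigma(i)}\}$.
\item[(A2)] If $e\in C$, then $z\in C$, or $\overline K\subseteq C$ for some clause $K$, or $C$ meets both $T_1$ and $T_2$.
\end{itemize}
For $1\leq t\leq h$, a \emph{track} of length $t$ from $i$ is a set consisting of $b_j$ and one of $x_j,\overline{x}_j$ for each $j\in\{i,\sigma(i),\dots,\sigma^{t-1}(i)\}$, together with $a_{\sigma^t(i)}$ if $t<h$. It is \emph{full} if $t=h$. There are $2^h$ full tracks on each of $I_1$ and $I_2$. Tracks are admissible. Repeated use of (A1) shows that an admissible set that contains $b_i$ and omits $z$ contains a track from $i$.

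We distinguish three cases for an irreducible set $C$.
\begin{enumerate}
\item $C$ is minimal for a free element. Then $C$ is one of $6h+1$ singletons.
\item $C$ is minimal for $b_i$. Then $C$ is $\{b_i,z\}$ or a track from $i$. This gives fewer than $2^{h+1}$ sets for each $i$, and none of them is a witness.
\item $C$ is minimal for $e$. If $C$ contains $z$ or some $\overline K$, then it equals $\{e,z\}$ or $\{e\}\cup\overline K$, which gives at most $1+c$ sets. Otherwise $C$ meets both $T_1$ and $T_2$. For $s=1,2$, it then has a subset $C_s$ that is either a singleton $\{a_i\}$ with $i\in I_s$ or a full track on $I_s$. The set $\{e\}\cup C_1\cup C_2$ is admissible, so it equals $C$. It is a witness exactly when both $C_1$ and $C_2$ are full tracks, and there are at most $h^2+2h2^h$ other choices.
\end{enumerate}
Adding these bounds gives $N_0$. A witness contains exactly one literal of each variable and contains no $\overline K$, so its literals form a satisfying assignment.

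Conversely, let $\alpha$ be the set of literals made true by a satisfying assignment. The set $C=\{e,b_1,\dots,b_{2h}\}\cup\alpha$ is admissible. It contains neither $z$, nor any $a_i$, nor any $\overline K$. So an admissible subset of $C$ that contains $e$ contains a full track on each of $I_1$ and $I_2$, and therefore equals $C$. Hence $C$ is a witness.
\end{proof}

\begin{example}\label{ex:two}
Let $C$ be a witness and $W=\up C$, so that $\min W=C$. Put $B_s=\{b_i\mid i\in I_s\}$. We have $\Gamma(b_i)=\{b_i,b_{\sigma^{-1}(i)}\}$, $\Gamma(e)=\{e\}$ and $\Gamma(B_s)=B_s\cup\{e\}$. In the proof of Proposition~\ref{prop:seq}, the sets $B_1$ and $B_2$ are therefore marked parts, and neither has a path to the other. Thus $W\in\cW_2\setminus\cW_1$, and the second level of the algorithm is needed.
\end{example}

\begin{theorem}\label{thm:seth}
Assume SETH, and let $\varepsilon>0$. No algorithm computes $\cM_{max}$ from $\cM$ in total time $N^{2-\varepsilon}(n+m)^{O(1)}$. This holds with unrestricted space, and even if $\cF$ is required to be a convex geometry with $|\Phi(x)|\leq2$ for all $x\in S$.
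\end{theorem}
\begin{proof}
We may assume $\varepsilon\leq1$. Suppose that an algorithm takes at most $\gamma N^{2-\varepsilon}(n+m)^\gamma$ steps on these inputs, for some constant $\gamma$. Let $\psi$ be a CNF formula on $v$ variables. If it has an empty clause, reject it. Otherwise delete repeated clauses and clauses that strictly contain another, and add at most four unused variables so that their number is $2h$ with $h\geq2$. The meet-irreducible sets of $\cF_\psi$ can be written down in polynomial time, and $n+m=O(h^2+c)$.

Run the algorithm on $\cF_\psi$ for $\gamma N_0^{2-\varepsilon}(n+m)^\gamma$ steps. If $\psi$ is unsatisfiable, then by Proposition~\ref{prop:gadget} we have $N\leq N_0$, and the algorithm stops within this time without writing the complement of a witness. If $\psi$ is satisfiable, it either writes such a complement or fails to stop within this time. So satisfiability is decided in time $2^{(2-\varepsilon)h}$ times a polynomial in the size of $\psi$. Since $2h\leq v+4$, for every fixed $w$ this solves $w$-SAT in time $O(2^{(1-\varepsilon/3)v})$, contrary to SETH.
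\end{proof}

\begin{corollary}
Assume SETH, and let $0<\varepsilon\leq1$. No algorithm lists $\cM_{max}$ from $\cM$ with delay $(k+1)^{1-\varepsilon}(n+m)^{O(1)}$ after $k$ outputs. In particular, no algorithm has polynomial delay.
\end{corollary}
\begin{proof}
Summing the delays over $0\leq k\leq N$ gives a total time excluded by Theorem~\ref{thm:seth}.
\end{proof}

On any class of closure systems for which $\cW_1=\cW_2$, processing the sets reported by $\List_1$ gives polynomial delay and polynomial space. This suggests the following question.

\begin{question}
Which lattice-theoretic conditions on $\cF$ guarantee that $\cW_1=\cW_2$?
\end{question}

\section{Conclusion}

Passing to the largest extension can increase the number of meet-irreducible sets exponentially. Nevertheless, these sets can be listed from those of the original closure system in polynomial space and incremental quadratic time, by two nested reverse searches. Under SETH the exponent two cannot be lowered, even with unlimited memory. It remains to reduce the polynomial factor in $n$ and $m$, and to find natural classes of closure systems on which polynomial delay is possible.

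\end{document}
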